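# A DIMENSION-FREE RANK TEST WITH MISSING DATA, CALIBRATED ON THE ENTIRE NULL HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank constraints on cross-covariance matrices reveal latent causal structure, and they often have to be tested on incomplete data. The recent test MART does this with a chi-square mixture reference, but its guarantee is a limit theorem for a fixed query whose rank equals the tested bound. We remove both restrictions. Our Split-Minor Rank Test (SMRT) estimates all minors of the relevant order from pairwise covariances on disjoint folds, and calibrates their norm by sign changes. We prove a finite-sample bound on the distance between its null law and a chi-square mixture, and between its p-value and the uniform law. The bound holds at every null rank and does not depend on the number of variables or on any singular-value gap. It uses slightly more than four moments and allows nearly exponentially many variables. Where MART's theorem applies, the two tests have asymptotically equal p-values. For a fixed rank bound, SMRT also attains the minimax separation rate under missingness.

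## 1 INTRODUCTION AND RELATED WORK

In a linear causal model, a cross-covariance block has low rank when a small set of variables, possibly latent, separates two groups of measurements (Sullivant et al., 2010). Discovery algorithms exploit this by testing many hypotheses of the form "the rank is at most $r$" (Dong et al., 2024). Some queries involve a large share of the variables, so deleting incomplete rows can leave no data.

Anonymous (2027) address missingness with MART, which measures a weighted distance from the pairwise covariance estimate to the matrices of rank at most $r$. Their Theorem 5 gives its limiting null law when the query is fixed and the rank is exactly $r$. They leave lower ranks open. Plug-in rank tests can over-reject there, and the bootstrap of Chen & Fang (2019) restores pointwise exactness in fixed dimension.

The closest work on singular nulls is that of Leung & Drton (2018) and Sturma et al. (2024). They estimate polynomial constraints without bias by multiplying terms from distinct rows. We borrow this idea, apply it to whole folds of incomplete rows, and treat all minors as one vector. Appendix E gives further comparisons and credits. Our contributions are as follows.

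- We prove a finite-sample, dimension-free null approximation on the entire composite null (Theorem 1). It is two-sided, so the test is asymptotically neither liberal nor conservative. To our knowledge, no earlier covariance-rank test has such a bound, even with complete data.
- We show that under MART's own assumptions, SMRT has the same limiting power as MART against every contiguous alternative (Theorem 2).
- We prove matching upper and lower bounds on the detectable distance from the null (Theorems 3 and 4). For an $a\times b$ block with pair-observation rates of order $q$, the squared distance is of order $\sqrt{ab}/(Nq)$.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathbf A,\mathbf B$ be possibly overlapping sets of $a$ and $b$ variables. Let $X\in\mathbb R^M$ collect their union, with mean $\mu$ and covariance $\Sigma$. Put $Y=X-\mu$ and $\Theta=\Sigma_{\mathbf A,\mathbf B}$. For $0\le r<\min(a,b)$ we test

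$$\mathcal H_0:\operatorname{rank}\Theta\le r .$$

We have $N$ i.i.d. rows, and $X_{ti}$ is recorded when $R_{ti}=1$. Write $q_{ij}=\mathbb P(R_iR_j=1)$. The mean and the mask law are unknown.

**Assumption 1 (MCAR).** $R$ is independent of $X$, and $q:=\min_{i\in\mathbf A,j\in\mathbf B}q_{ij}>0$.

**Assumption 2 (Moments).** For some $p\in(2,3]$ and $K\ge1$, every polynomial $f$ of degree at most two satisfies $\|f(X)\|_p\le K\|f(X)\|_2<\infty$.

Any fixed law with $2p$ finite moments satisfies Assumption 2 for some $K$. If each independent noise term of a linear causal model satisfies it with constant $K_0$, then $X$ satisfies it with $3K_0^2$ (Lemma 1). This holds for any graph, coefficients and number of latent variables. Gaussian, Laplace and Student-$t_5$ noise are covered.

**Assumption 3 (Masks or conditioning).** At least one of the following holds.

(a) The $R_i$ are independent, and for some $\eta>0$ each $q_{ii}$ equals $1$ or is at most $1-\eta$.

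(b) For some $\Lambda>0$ and $\chi\ge1$, we have $\|\Sigma\|_{\rm op}^2\le\Lambda$ and, for every symmetric $B$,

$$(\Lambda/\chi)\|B\|_F^2\le\operatorname{Var}(Y^{\mathsf T}BY)\le\Lambda\|B\|_F^2 .$$

Case (a) places no restriction on $\Sigma$, so it allows latent factors that load on every variable. Case (b) allows arbitrary dependence among the masks. For Gaussian data, $\chi$ can be taken as the squared condition number of $\Sigma$.

**Notation.** Set $k=r+1$ and $d=(a-r)(b-r)$. The singular values of $\Theta$ are $\sigma_1\ge\sigma_2\ge\cdots$. Let $e_l$ be the $l$-th elementary symmetric polynomial in the $\sigma_j^2$, with $e_0=1$. The squared distance to the null is $\rho^2=\sum_{j>r}\sigma_j^2$. Matrices carry the Frobenius inner product, and their covariances refer to their vectorizations. The $Z_j$ are independent standard normal variables.

### 2.2 The Existing Guarantee and Its Restrictions

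Fix a law with finite fourth moments and $\operatorname{rank}\Theta=r$, under Assumption 1. Suppose MART's fitted Kronecker factors converge to positive definite $K_{\mathbf A},K_{\mathbf B}$. Let $U_\perp,W_\perp$ be orthonormal bases of the left and right null spaces of $K_{\mathbf A}^{-1/2}\Theta K_{\mathbf B}^{-1/2}$. Define $h_{t,ij}=R_{ti}R_{tj}(Y_{ti}Y_{tj}-\Sigma_{ij})/q_{ij}$. Theorem 5 of Anonymous (2027) and its proof show that MART's statistic satisfies

$$T_K=\Big\|N^{-1/2}\sum_tU_\perp^{\mathsf T}K_{\mathbf A}^{-1/2}h_tK_{\mathbf B}^{-1/2}W_\perp\Big\|_F^2+o_{\mathbb P}(1)\ \xrightarrow{d}\ \sum_{j=1}^dw_jZ_j^2,\tag{1}$$

and that the weights $w_j$ are estimated consistently.

The argument estimates two null spaces, which needs a singular-value gap. It also estimates an $ab\times ab$ covariance, which is justified only in fixed dimension. Our test estimates neither.

## 3 SMRT: Split-Minor Rank Test

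### 3.1 Estimating All Minors Without Bias

Choose $L\ge2$. Split the rows into $L$ groups, each with $k$ folds of $m=\lfloor N/(kL)\rfloor$ rows. For fold $l$ of group $g$, let $H_{gl}$ be the $a\times b$ pairwise covariance matrix. Its $(i,j)$ entry is the usual unbiased sample covariance over the fold's rows that record both variables, or zero if there are fewer than two such rows. We require

$$mq\ge C_0\log(2abkL)\tag{2}$$

for a sufficiently large constant $C_0$. By Chernoff's inequality and a union bound, all counts are then at least two with probability at least $1-1/L$.

For the analysis, we replace an entry with too small a count by $\Theta_{ij}$. This changes the test with probability at most $1/L$, and makes the folds i.i.d. with mean exactly $\Theta$. All population quantities below refer to this version.

Let $\mathcal A_a$ be the orthogonal projection of $(\mathbb R^a)^{\otimes k}$ onto the antisymmetric tensors. Define the symmetric multilinear map

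$$\mathcal D(H_1,\dots,H_k)=\mathcal A_a(H_1\otimes\cdots\otimes H_k)\mathcal A_b .$$

In the standard orthonormal bases, $\mathcal D(H,\dots,H)=\wedge^kH$ is the matrix of $k\times k$ minors of $H$. Put $D_g=\mathcal D(H_{g1},\dots,H_{gk})$. Independence of the folds gives

$$\mathbb ED_g=\wedge^k\Theta,\qquad \|\mathbb ED_g\|_F^2=e_k .\tag{3}$$

Thus $\mathcal H_0$ holds if and only if the i.i.d. vectors $D_g$ have mean zero.

One may first replace each $H_{gl}$ by $K_{\mathbf A}^{-1/2}H_{gl}K_{\mathbf B}^{-1/2}$, with positive definite factors that are fixed or fitted on separate rows. Then $\Theta$ denotes the whitened block, and Theorem 1 holds conditionally on the factors with the same constants.

### 3.2 From Minors to a Sign-Change Test

For $\varepsilon\in\{\pm1\}^L$, define

$$T(\varepsilon)=\frac1L\sum_{g\ne h}\varepsilon_g\varepsilon_h\langle D_g,D_h\rangle,\qquad T=T(1,\dots,1),\qquad \widehat p=\mathbb P_\varepsilon\{T(\varepsilon)\ge T\},$$

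where $\mathbb P_\varepsilon$ averages over uniform signs. SMRT rejects when $\widehat p\le\alpha$.

The minors never need to be listed. With $H_{gS}=\sum_{l\in S}H_{gl}$, polarization and the Cauchy–Binet formula give

$$\langle D_g,D_h\rangle=\frac1{(k!)^2}\sum_{S,S'\subseteq[k]}(-1)^{|S|+|S'|}\operatorname{tr}\wedge^k(H_{gS}^{\mathsf T}H_{hS'}).$$

Up to sign, each trace is a coefficient of a characteristic polynomial.

### 3.3 Null Distribution in Every Dimension and at Every Rank

Let $\Gamma=\operatorname{Cov}(D_1)$ have eigenvalues $\lambda_j$, and put $\gamma=(p-2)/(4p+6)$.

**Theorem 1 (Dimension-free null distribution).** *Under Assumptions 1–3, there are constants $C_0,C$, depending only on $(K,\eta)$ in case (a) and on $(K,\chi)$ in case (b), with the following property. If (2) holds, $\operatorname{rank}\Theta\le r$ and $\Gamma\neq0$, then*

$$\sup_x\Big|\mathbb P(T\le x)-\mathbb P\Big\{\sum_j\lambda_j(Z_j^2-1)\le x\Big\}\Big|\le C^{r+1}L^{-\gamma},\tag{4}$$

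$$\sup_{0<\alpha<1}\big|\mathbb P(\widehat p\le\alpha)-\alpha\big|\le C^{r+1}L^{-\gamma}.\tag{5}$$

*If instead $\Gamma=0$, then $\mathbb P(\widehat p<1)\le1/L$.*

By multilinearity and independence, the last case occurs only if the span of the support of $H_{11}$ contains no matrix of rank above $r$.

For fixed $r$, condition (2) permits $L\to\infty$ whenever $Nq/\log(2ab)\to\infty$. The rejection probability then tends to $\alpha$ uniformly over all null laws with $\Gamma\ne0$ and the given constants. The dimensions may far exceed $N$, the rate $q$ may tend to zero, and singular values may vanish or approach zero at any speed.

### 3.4 Agreement with MART and Optimal Power

When the rank is $r$ and the gap exceeds the noise, the weights in (4) are close to rescaled normal-space weights of the kind in (1). Write $\kappa^2=\|\operatorname{Cov}(H_{11})\|_F$.

**Proposition 1 (Weights at a regular null).** *Suppose Assumption 1 holds, fourth moments are finite, $\operatorname{rank}\Theta=r\ge1$ and $\kappa\le\sigma_r$. Let $w_j^{(m)}$ be the eigenvalues of $\operatorname{Cov}(U_\perp^{\mathsf T}H_{11}W_\perp)$. With both lists sorted and padded with zeros,*

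$$\Big\{\sum_j\big(k\lambda_j/e_r-w_j^{(m)}\big)^2\Big\}^{1/2}\le C_r\kappa^4/\sigma_r^2 .$$

The next result does not use Assumptions 2 and 3.

**Theorem 2 (No first-order cost from splitting).** *Assume the setting of (1), with some $w_j>0$. Let SMRT use factors that converge in probability to the same limits. If $L\to\infty$, $m\to\infty$ and the folds contain $N-o(N)$ rows, then*

$$\frac N{e_r}\Big\|\frac1L\sum_gD_g\Big\|_F^2-T_K\xrightarrow{\mathbb P}0,\qquad \widehat p-\widehat p_{\rm MART}\xrightarrow{\mathbb P}0 ,$$

*where $\widehat p_{\rm MART}$ is the tail probability of MART's estimated mixture. Both statements also hold under contiguous alternatives.*

In particular, SMRT inherits the power gain over test-wise deletion in Theorem 6 of Anonymous (2027). We now turn to power in arbitrary dimension, without whitening.

**Theorem 3 (Power).** *Under Assumption 1, condition (2) and the two upper bounds in Assumption 3(b), every alternative satisfies*

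$$\mathbb P(\widehat p>\alpha)\le\frac{C_r}{\alpha}\left\{\frac1L+L^r\left(\frac{\Lambda\sqrt{ab}}{Nq\rho^2}\right)^{r+1}\right\}.$$

Let $\mathcal G$ be the class of centered Gaussian laws with covariance spectrum in $[1/2,3/2]$.

**Theorem 4 (Lower bound).** *Let $\mathbf A,\mathbf B$ be disjoint. Fix any MCAR mask law with $q_{ij}\le\bar q$ on the queried block, and suppose $\sqrt d\le N\bar q$. Let $0<c\le1/10$. Every test with level $\alpha$ on the null laws in $\mathcal G$ has power at most $\alpha+2\sqrt c$ at some law in $\mathcal G$ with $\rho^2=c\sqrt d/(N\bar q)$.*

These bounds match. Fix $r$ and a target power in $(\alpha,1)$, and run SMRT at nominal level $\alpha/2$ with a sufficiently large constant $L$. By Theorems 1 and 3, it has level $\alpha$ on $\mathcal G$ and reaches the target once $\rho^2$ exceeds a constant times $\sqrt{ab}/(Nq)$. Also $d\ge ab/k^2$. Hence, when (2) holds, $\bar q\asymp q$ and $\sqrt d\le N\bar q$, the minimax squared separation is

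$$\rho^2\asymp\frac{\sqrt{ab}}{Nq}.$$

Letting $L\to\infty$ makes the size asymptotically exact. The sufficient squared separation then grows by the factor $L^{r/(r+1)}$, which may diverge arbitrarily slowly.

## 4 Conclusion

Estimating minors on disjoint folds turns a rank hypothesis into a zero-mean hypothesis. This gives one calibration for all null ranks and all dimensions, while preserving MART's local power. The constants and the computation grow at least exponentially in $r$, so the method is intended for small rank bounds. The exponent $\gamma$ is small and has not been optimized. The results assume MCAR, and we report no experiments.

## References

Anonymous. Uncertainty-aware rank test with missing data and application in causal discovery. Submitted to ICLR, 2027.

Z. Bao, J. Hu, G. Pan, and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *Annals of Statistics*, 47, 2019.

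I. Canay, J. Romano, and A. Shaikh. Randomization tests under an approximate symmetry assumption. *Econometrica*, 85, 2017.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

Q. Chen and Z. Fang. Improved inference on the rank of a matrix. *Quantitative Economics*, 10, 2019.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 2010.

D. Concordet. Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761, 2026.

X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.

P. Guggenberger, F. Kleibergen, and S. Mavroeidis. A powerful subvector Anderson–Rubin test in linear instrumental variables regression with conditional heteroskedasticity. *Econometric Theory*, 40, 2024.

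W. Hoeffding. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23, 1952.

D. Leung and M. Drton. Algebraic tests of general Gaussian latent tree models. *NeurIPS*, 2018.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 2010.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Ramdas, D. Isenberg, A. Singh, and L. Wasserman. Minimax lower bounds for linear independence testing. *ISIT*, 2016.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

N. Sturma, M. Drton, and D. Leung. Testing many constraints in possibly irregular models using incomplete U-statistics. *Journal of the Royal Statistical Society B*, 86, 2024.

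S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

R. Wang and W. Xu. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika*, 109, 2022.

## A Moment Bounds for Pairwise Covariances

In Appendices A and B, constants $c,C$ depend only on the parameters named in Theorem 1. We use three standard facts.

**(M)** Martingale differences satisfy $\|\sum_t\xi_t\|_p^2\le(p-1)\sum_t\|\xi_t\|_p^2$ (Rio, 2009). Here $p-1\le2$.

**(T)** Suppose each of $n$ independent vectors satisfies $\|f\|_p\le K'\|f\|_2$ for all affine $f$. Then $\|F\|_p\le(K')^n\|F\|_2$ whenever $F$ is affine in each vector separately. To see this, apply the hypothesis in one vector, exchange the $L^p$ and $L^2$ norms by Minkowski's inequality, and repeat.

**(B)** If $n\sim\operatorname{Bin}(m,\theta)$, then $\mathbb P(n<m\theta/2)\le e^{-m\theta/8}$ and $\mathbb P(n>2m\theta)\le e^{-m\theta/3}$. Hence, for $m\theta\ge16$ and $1\le s\le3$,

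$$\mathbb E[n^{-s}1\{n\ge2\}]\asymp(m\theta)^{-s}.$$

**Lemma 1.** *If independent vectors $\xi_t$ each satisfy Assumption 2, their concatenation satisfies it with constant $3K^2$.*

*Proof.* Center the vectors. A quadratic polynomial has the orthogonal expansion

$$F=\mathbb EF+\sum_tf_t(\xi_t)+\sum_{s<t}\xi_s^{\mathsf T}B_{st}\xi_t,$$

with each $f_t$ centered and quadratic. By (M), the ratio of the $L^p$ norm to the $L^2$ norm of the first sum is at most $\sqrt2K$. For the second sum, apply (M) in $t$, then in $s$ with $\xi_t$ in the initial sigma-field, and then apply (T). The ratio is at most $2K^2$. Cauchy–Schwarz combines the three parts. ∎

**Proposition 2.** *Under Assumptions 1–3 and (2), every affine function $f$ satisfies $\|f(H_{11})\|_p\le K_1\|f(H_{11})\|_2$. The constant $K_1\ge2$ depends only on $(K,\eta)$ or $(K,\chi)$.*

*Proof.* **Step 1: fixed masks.** For $I\subseteq[m]$ with $n=|I|\ge2$, the error of the sample covariance on the rows $I$ is

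$$S_{ij}(I)=\frac1n\sum_{t\in I}(Y_{ti}Y_{tj}-\Sigma_{ij})-\frac1{n(n-1)}\sum_{s,t\in I,\ s\ne t}Y_{si}Y_{tj}.\tag{6}$$

Set $S_{ij}(I)=0$ when $n<2$. Let $I_i$ be the set of rows recording variable $i$. Adding a constant costs only an absolute factor, so it suffices to treat

$$F=\sum_{i,j}B_{ij}S_{ij}(I_i\cap I_j),$$

where $B$ is symmetric and supported on the queried pairs and their transposes. For fixed masks, $F$ is quadratic in the rows. With $v=\mathbb E[F^2\mid\text{masks}]$, Lemma 1 gives

$$\|F\|_p^2\le C\|v\|_{p/2}.\tag{7}$$

**Step 2: case (b).** Put $n_{ij}=|I_i\cap I_j|$ and $u_{ij}=1\{n_{ij}\ge2\}/n_{ij}$. Expand $F$ using (6). The coefficient matrices of its one-row terms have total squared Frobenius norm $\sum B_{ij}^2u_{ij}$. Those of its two-row terms have at most twice this total. The terms are orthogonal, and $\mathbb E(Y_s^{\mathsf T}B'Y_t)^2\le\Lambda\|B'\|_F^2$ for $s\ne t$. Therefore

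$$\frac\Lambda\chi\sum B_{ij}^2u_{ij}\le v\le3\Lambda\sum B_{ij}^2u_{ij}.\tag{8}$$

By (B), $\|u_{ij}\|_{p/2}\le C\,\mathbb Eu_{ij}$. Thus $\|v\|_{p/2}\le C\,\mathbb Ev$, and (7) proves case (b).

**Step 3: one random set of rows.** We turn to case (a). Let $S(I)$ be any fixed linear combination of the $S_{ij}(I)$. Given $|I|=n\ge2$, its variance is $\zeta_1/n+\zeta_2/\{n(n-1)\}$ for some $\zeta_1,\zeta_2\ge0$.

Suppose $I$ includes each row independently with probability $\theta\ge q$, and put $\bar v=\zeta_1/(m\theta)+\zeta_2/(m\theta)^2$. Lemma 1 and (B) give

$$\|S(I)\|_p^2\le C\bar v,\qquad \max_{I'\subseteq[m]}\|S(I')\|_p^2\le C(m\theta)^2\bar v.\tag{9}$$

Let $J$ retain each row of $I$ independently with a common probability of at least $\eta^2$. Given $I$ and $J$, averaging $S(I)$ over the data outside $J$ leaves a variable with variance

$$\frac{\zeta_1|J|}{n^2}+\frac{\zeta_2|J|(|J|-1)}{n^2(n-1)^2}.$$

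For large $C_0$, with probability at least $1/2$ we have $n\le2m\theta$ and $|J|\ge\eta^2m\theta/2\ge2$. Hence

$$\big\|\mathbb E[S(I)\mid I,J,(X_t)_{t\in J}]\big\|_2^2\ge c\bar v.\tag{10}$$

**Step 4: decomposition over mask columns.** Write $F=\sum_{i\le j}b_{ij}S_{ij}(I_i\cap I_j)$, set $b_{ji}=b_{ij}$, and omit pairs with zero coefficient. The sets $I_i$ are independent. With the data held fixed, the Hoeffding decomposition in these sets is

$$F=F_0+\sum_iF_i+\sum_{i<j}F_{ij}.$$

Its terms are orthogonal. Applying (M) as in Lemma 1, with the data in the initial sigma-field, gives

$$\|F\|_p^2\le C\Big(\|F_0\|_p^2+\sum_i\|F_i\|_p^2+\sum_{i<j}\|F_{ij}\|_p^2\Big).\tag{11}$$

Lemma 1 gives $\|F_0\|_p\le C\|F_0\|_2$. Call $i$ *active* if $q_{ii}<1$. Components with an inactive index vanish. Let $I_i'$ be independent copies of the $I_i$.

For active $i<j$, let $\bar v_{ij}$ be the quantity of Step 3 for $b_{ij}S_{ij}$ and $\theta=q_{ij}$. By (9), $\|F_{ij}\|_p^2\le C\bar v_{ij}$. Moreover,

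$$4\|F_{ij}\|_2^2=b_{ij}^2\big\|S_{ij}(I_i\cap I_j)-S_{ij}(I_i'\cap I_j)-S_{ij}(I_i\cap I_j')+S_{ij}(I_i'\cap I_j')\big\|_2^2 .$$

Condition on all these sets and on the data in $J=(I_i\cap I_j)\setminus(I_i'\cup I_j')$. The last three terms use no row of $J$, so their conditional means are zero. Jensen's inequality and (10) give

$$\|F_{ij}\|_2^2\ge c\bar v_{ij},\qquad\text{and so}\qquad\|F_{ij}\|_p\le C\|F_{ij}\|_2.\tag{12}$$

**Step 5: the first-order components.** Fix an active $i$. For active $j\ne i$, the set $I_i\cap I_j$ is a uniform subset of $I_i$ given its size. Averaging (6) over subsets of any size at least two returns $S_{ij}(I_i)$. Averaging over $I_j$ therefore gives $(1-\delta_{ij})S_{ij}(I_i)$, where

$$\delta_{ij}=\mathbb P(|I_i\cap I_j|<2\mid I_i).$$

For $j=i$ or inactive $j$, we simply have $I_i\cap I_j=I_i$. Thus $F_i=G_i-E_i$, where $G_i$ and $E_i$ are the following sums, centered over $I_i$:

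$$\sum_jb_{ij}S_{ij}(I_i),\qquad\sum_{j\ne i,\ j\text{ active}}b_{ij}\delta_{ij}S_{ij}(I_i).$$

The first sum has the form treated in Step 3. We have $2\|G_i\|_2^2=\|G_i(I_i)-G_i(I_i')\|_2^2$. Using (9), and (10) with $J=I_i\setminus I_i'$, we get $\|G_i\|_p\le C\|G_i\|_2$.

For the second sum, (B) gives $\|\delta_{ij}\|_p\le(\mathbb E\delta_{ij})^{1/p}\le e^{-mq_{ij}/24}$. The second bound in (9), together with (12), yields

$$\|b_{ij}\delta_{ij}S_{ij}(I_i)\|_p\le Cmq_{ij}e^{-mq_{ij}/24}\|F_{ij}\|_2\le Ce^{-mq/48}\|F_{ij}\|_2 .$$

By Cauchy–Schwarz, (2) and $M\le2ab$,

$$\sum_i\|E_i\|_p^2\le CMe^{-mq/24}\sum_{i<j}\|F_{ij}\|_2^2\le C\|F\|_2^2 .$$

Finally, $\|F_i\|_p\le C\|G_i\|_2+\|E_i\|_p\le C\|F_i\|_2+C\|E_i\|_p$. Substituting into (11) and using orthogonality completes the proof. ∎

## B Mixture Calibration

*Proof of Theorem 1.* We use the modified folds of Section 3.1, at a cost of $1/L$ in each probability. By (3), the $D_g$ are centered. If $\Gamma=0$, they vanish and $\widehat p=1$. Otherwise, rescale them so that $\|\Gamma\|_F=1$. Proposition 2 and (T) give

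$$\|\langle x,D_g\rangle\|_p\le K_*\|\langle x,D_g\rangle\|_2\quad\text{for all }x,\qquad K_*=K_1^k.$$

The same bound holds for $\varepsilon_gD_g$ and for centered Gaussian vectors. Define $\tau$ by $\tau^{p+3/2}=K_*^{2p}L^{1-p/2}$. Then $\sqrt\tau\le K_*L^{-\gamma}$, so it suffices to prove bounds of order $\sqrt\tau$. We may assume $\tau\le1$, which implies $L^{-1/2}\le\tau^{3/2}$.

**Step 1: the Gaussian statistic.** Let $T^\circ$ be $T$ computed from i.i.d. vectors $\xi_g\sim\mathcal N(0,\Gamma)$. Then

$$T^\circ=Q-\frac1L\sum_g(\|\xi_g\|^2-\operatorname{tr}\Gamma),\qquad Q=\Big\|L^{-1/2}\sum_g\xi_g\Big\|^2-\operatorname{tr}\Gamma .$$

The variable $Q$ has the mixture law in (4), and $\|T^\circ-Q\|_2=\sqrt{2/L}$. Write $\Psi$ for its distribution function.

The Carbery–Wright inequality states that a quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P(|f|\le t)\le C(t/\|f\|_2)^{1/2}$, with $C$ absolute. Since $\operatorname{Var}Q=2$, the function $\Psi$ is continuous and

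$$\sup_x\mathbb P(|Q-x|\le\tau)\le C\sqrt\tau.\tag{13}$$

**Step 2: replacement.** Let $0\le f\le1$ satisfy $|f^{(j)}|\le C\tau^{-j}$ for $j\le3$. Its second-order Taylor remainder at an increment $u$ is at most $C|u/\tau|^p$.

Replace $D_g$ by $\xi_g$ one index at a time. In any hybrid sequence $(x_h)$, the part of the statistic that involves $x_g$ is

$$u_g=\frac2L\sum_{h\ne g}\langle x_g,x_h\rangle .$$

We have $\mathbb E\langle x_g,x_h\rangle^2=\|\Gamma\|_F^2=1$. Hence (M) and (T) give $\|u_g\|_p\le CK_*^2L^{-1/2}$. The first two moments of $u_g$, given the other vectors, do not change in the replacement. Summing the remainders,

$$|\mathbb Ef(T)-\mathbb Ef(T^\circ)|\le CK_*^{2p}L^{1-p/2}\tau^{-p}=C\tau^{3/2}.\tag{14}$$

Step 1 also gives $|\mathbb Ef(T^\circ)-\mathbb Ef(Q)|\le C\sqrt\tau$. Bound the indicator of $(-\infty,x]$ above and below by such functions, with transition width $\tau$. Then (13) proves (4).

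**Step 3: the reference law.** Bound (14) also holds with $T(\varepsilon)$ in place of $T$, for uniform signs. Let $\varepsilon'$ be an independent copy of $\varepsilon$. The pairs $(\varepsilon_gD_g,\varepsilon_g'D_g)$ are independent and centered, with covariance $\Gamma\oplus\Gamma$. Replace them by pairs of independent Gaussian vectors, using the test function $f(s)f(t)$. The argument of Step 2 gives

$$\big|\mathbb E[f(T(\varepsilon))f(T(\varepsilon'))]-\{\mathbb Ef(T^\circ)\}^2\big|\le C\tau^{3/2}.$$

It follows that

$$\mathbb E\big\{\mathbb E_\varepsilon f(T(\varepsilon))-\mathbb Ef(T^\circ)\big\}^2\le C\tau^{3/2}.$$

Put $\widehat\Psi(x)=\mathbb P_\varepsilon\{T(\varepsilon)\le x\}$. Apply Chebyshev's inequality at threshold $\sqrt\tau$ to the two smooth bounds on the indicator. For $\Delta=C\sqrt\tau$ with a suitable $C$, and every $x$,

$$\mathbb P\{|\widehat\Psi(x)-\Psi(x)|>\Delta\}\le C\sqrt\tau.\tag{15}$$

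**Step 4: the p-value.** Choose $x_+,x_-$ with $\Psi(x_+)=1-\alpha+\Delta$ and $\Psi(x_-)=1-\alpha-2\Delta$. If either level is outside $(0,1)$, the corresponding side of (5) is trivial. Outside the events (15) at these two points, $T>x_+$ implies $\widehat p\le\alpha$, and $T\le x_-$ implies $\widehat p>\alpha$. Applying (4) at $x_\pm$ proves (5). ∎

## C Expansion of the Minors and Regular Nulls

Write $H_{gl}=\Theta+E_{gl}$. By multilinearity, $D_g=\sum_{S\subseteq[k]}D_{gS}$, where $D_{gS}$ has $E_{gl}$ in the positions $l\in S$ and $\Theta$ elsewhere. Terms with different $S$ have zero cross moments. Let $\Gamma_S$ be the second-moment matrix of $D_{gS}$.

**Lemma 2.** *For $|S|=i$, we have $\|\Gamma_S\|_F\le e_{k-i}\kappa^{2i}$. Also, for every $l\ge0$,*

$$(l+1)e_{l+1}\ge e_l\sum_{j>l}\sigma_j^2 .\tag{16}$$

*Proof.* Antisymmetrizing $k-i$ positions before antisymmetrizing all $k$ changes nothing. So $D_{gS}$ is the image of $\wedge^{k-i}\Theta\otimes\bigotimes_{l\in S}E_{gl}$ under an orthogonal projection. By independence, the second-moment matrix of this tensor is a Kronecker product with Frobenius norm $e_{k-i}\kappa^{2i}$. Projection cannot increase that norm.

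For (16), write

$$(l+1)e_{l+1}=\sum_{|J|=l}\ \prod_{j\in J}\sigma_j^2\ \sum_{j\notin J}\sigma_j^2 .$$

Each inner sum is at least $\sum_{j>l}\sigma_j^2$. ∎

When $\operatorname{rank}\Theta=r$, work in the singular bases of $\Theta$. The derivative of $\wedge^k$ at $\Theta$ in the direction $E$ is $k\mathcal D(\Theta,\dots,\Theta,E)$. Its only possibly nonzero entries are $\sigma_1\cdots\sigma_rE_{ij}$ with $i,j>r$. Thus, up to a linear isometry,

$$k\,\mathcal D(\Theta,\dots,\Theta,E)=\sqrt{e_r}\;U_\perp^{\mathsf T}EW_\perp .\tag{17}$$

*Proof of Proposition 1.* We have $\Gamma=\sum_{S\ne\emptyset}\Gamma_S$. By (17), the sum over singletons has eigenvalues $e_rw_j^{(m)}/k$. By (16), $e_{k-i}\le e_r(r/\sigma_r^2)^{i-1}$ for $i\ge1$. Lemma 2 therefore bounds the Frobenius norm of the remaining sum by $C_re_r\kappa^4/\sigma_r^2$. The Hoffman–Wielandt inequality completes the proof. ∎

*Proof of Theorem 2.* Whitening multiplies every $D_g$ on the left and right by the $k$-th exterior powers of the whitening matrices. By Slutsky's theorem, it suffices to use the limiting factors. We absorb them into $\Theta$, $E_{gl}$ and $h_t$.

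Consider an unwhitened entry with count $n\ge2$. By (6), its error differs from the fold average of $h_{t,ij}$ by a conditionally centered variable with variance

$$O\Big\{\frac{(n-mq_{ij})^2}{n\,m^2}+\frac1{n^2}\Big\}.$$

The expectation of this bound is $O(m^{-2})$ by (B) and Cauchy–Schwarz. Counts below two contribute an exponentially small amount. The terms $D_{gS}$ with $|S|\ge2$ are also centered, with second moments $O(m^{-2})$.

The groups are independent. After averaging over them with any fixed signs, all these remainders have second moment $O(L^{-1}m^{-2})=o(N^{-1})$. Let $g(t)$ be the group containing row $t$. By (17), for constant or uniformly random signs,

$$V(\varepsilon):=\frac N{e_r}\Big\|\frac1L\sum_g\varepsilon_gD_g\Big\|_F^2=\Big\|N^{-1/2}\sum_t\varepsilon_{g(t)}U_\perp^{\mathsf T}h_tW_\perp\Big\|_F^2+o_{\mathbb P}(1).$$

The $o(N)$ unused rows are negligible, so (1) gives the first claim.

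The terms with $g=h$ in $V(\varepsilon)$ do not depend on the signs. Hence $\widehat p=\mathbb P_\varepsilon\{V(\varepsilon)\ge V(1,\dots,1)\}$. For independent sign vectors, $L^{-1}\sum_g\varepsilon_g\varepsilon_g'\to0$ in probability. Conditionally on the signs, the Lindeberg central limit theorem then shows that $(V(\varepsilon),V(\varepsilon'))$ converges to two independent copies of $\sum_jw_jZ_j^2$.

At each point, the conditional distribution function of $V(\varepsilon)$ therefore has mean tending to that of this mixture, and variance tending to zero. The limit is continuous, so the convergence is uniform in probability. MART's estimated reference has the same limit, which proves the second claim. Convergence in probability to zero is preserved under contiguity. ∎

## D Power and the Lower Bound

*Proof of Theorem 3.* Put $x=\sqrt k\,\kappa/\rho$ and $y=(1+x)^k-1$. By (16), $e_{k-i}\le e_k(k/\rho^2)^i$. Lemma 2 gives

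$$\|\langle D_{1S},D_{2S'}\rangle\|_2=\langle\Gamma_S,\Gamma_{S'}\rangle^{1/2}\le e_kx^{|S|+|S'|}.$$

So the kernel $\langle D_1,D_2\rangle$ has mean $e_k$ and $L^2$ norm at most $e_k(1+y)^2$. Each first-order Hoeffding component has norm at most $e_ky$, and the second-order component has norm at most $e_ky^2$.

Let $\bar T(\varepsilon)=T(\varepsilon)/(L-1)$ and $z=(1+y)^2/L$. Then

$$\mathbb E\bar T=e_k,\qquad\operatorname{Var}\bar T\le4e_k^2(z+z^2),\qquad\mathbb E\bar T(\varepsilon)^2\le4e_k^2z^2 .$$

If $\bar T\ge e_k/2$, then $\widehat p\le4\mathbb E_\varepsilon\bar T(\varepsilon)^2/e_k^2$. The inequalities of Chebyshev and Markov give

$$\mathbb P(\widehat p>\alpha)\le\min\{1,\ 16(z+z^2)+16z^2/\alpha\}\le48z/\alpha .$$

Symmetrizing a coefficient matrix does not increase its Frobenius norm. The upper bound in (8) and (B) therefore give $\|\operatorname{Cov}(H_{11})\|_{\rm op}\le C\Lambda/(mq)$, with $C$ absolute. Consequently

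$$\kappa^2\le\frac{C\Lambda\sqrt{ab}}{mq}\le\frac{2CkL\Lambda\sqrt{ab}}{Nq}.$$

Substitute this into $z\le C_r\{1+(\kappa^2/\rho^2)^k\}/L$, and add $1/L$ for the modified folds. ∎

*Proof of Theorem 4.* Take $\Sigma_{\mathbf A,\mathbf A}$ and $\Sigma_{\mathbf B,\mathbf B}$ to be identities. Compare the null block $\operatorname{diag}(I_r/2,0)$ with the random alternative $\operatorname{diag}(I_r/2,\delta uv^{\mathsf T})$. Here $u,v$ are uniform sign vectors of lengths $a-r$ and $b-r$, and $\delta^2d=\rho^2\le1/10$. All these laws lie in $\mathcal G$, and each alternative is at distance $\rho$ from the null. The first $r$ variable pairs cancel from all likelihood ratios.

For symmetric $B,B'$ of operator norm at most $1/2$, consider the likelihood ratios of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ against $\mathcal N(0,I)$. Gaussian integration shows that their inner product is $\det(I-BB')^{-1/2}$. Apply this to the recorded coordinates of one row, for two independent draws $(u,v)$ and $(u',v')$. The result is $(1-\delta^2y_R)^{-1}$, where

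$$y_R=\Big(\sum_iR_i\xi_i\Big)\Big(\sum_jR_j\zeta_j\Big),\qquad\xi_i=u_iu_i',\quad\zeta_j=v_jv_j'.$$

The $\xi_i,\zeta_j$ are independent uniform signs, and $|\delta^2y_R|\le1/10$. Let $\mathcal X$ be the chi-square divergence of the mixed alternative from the null, for the whole sample. Using $(1-s)^{-1}\le1+s+2s^2$ for $|s|\le1/2$,

$$1+\mathcal X=\mathbb E_{\xi,\zeta}\big\{\mathbb E_R(1-\delta^2y_R)^{-1}\big\}^N\le\mathbb E_{\xi,\zeta}\exp\big(N\delta^2|Q_1|+2N\delta^4Q_2^2\big),$$

where $Q_1=\sum_{i,j}q_{ij}\xi_i\zeta_j$ and $Q_2=(\mathbb E_Ry_R^2)^{1/2}$. Orthogonality of the signs and the bound $|y_R|\le\sum_{i,j}R_iR_j\le d$ give

$$\|Q_1\|_2\le\bar q\sqrt d,\qquad\|Q_2\|_2\le\sqrt{d\bar q},\qquad Q_2\le d\sqrt{\bar q}.$$

Bonami's inequality states that a quadratic polynomial $f$ in independent signs satisfies $\|f\|_s\le(s-1)\|f\|_2$ for $s\ge2$ (O'Donnell, 2014, Chapter 9). By Minkowski's inequality, this also holds for $Q_2$. For every integer $s\ge1$, the exponent above therefore has $L^s$ norm at most

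$$sN\delta^2\bar q\sqrt d\,(1+2\rho^2)\le\tfrac32cs .$$

Expanding the exponential and using $s!\ge(s/e)^s$ gives $\mathcal X\le\sum_{s\ge1}(3ec/2)^s\le7c$. The total variation distance is at most $\sqrt{\mathcal X}/2\le2\sqrt c$. So the average power over the alternatives is at most $\alpha+2\sqrt c$. ∎

## E Related Work

**Rank tests at singular nulls.** Chen & Fang (2019) treat every fixed null rank and certain local perturbations. Guggenberger et al. (2024) obtain uniform asymptotic size control for a related subvector problem. Concordet (2026) derives lower-rank likelihood-ratio limits under semidefinite constraints. These results are asymptotic and concern fixed dimension.

Sturma et al. (2024) allow many constraints, using maximum statistics on complete data, under exponential-type tail conditions and lower bounds on kernel variances. Their robustness near singularities comes from subsampling the kernel, which adds first-order variance at regular points. Growing folds avoid this cost (Theorem 2). Proposition 2 removes the need for a variance lower bound under independent masks.

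**High-dimensional cross-covariances.** Bao et al. (2019) analyze canonical correlations of complete Gaussian data, with dimensions proportional to and smaller than the sample size. Ramdas et al. (2016) prove the lower bound for $r=0$ without missingness. Theorem 4 adapts their rank-one construction to general $r$ and arbitrary MCAR masks.

**Calibration.** Deleting diagonal terms in a high-dimensional mean test follows Chen & Qin (2010). Wang & Xu (2022) calibrate such statistics by sign changes under general covariances, and Canay et al. (2017) apply sign changes to groupwise estimates. Appendix B combines the replacement and anti-concentration method of Mossel et al. (2010) with the two-copy argument of Hoeffding (1952). The new ingredients are the fold-wise estimator of all minors and the dimension-free moment comparison for pairwise covariances in Proposition 2.
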